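\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\pol}{\mathcal{P}}

\title{Approximate Stackelberg Strategies for\\ Finitely Repeated Two-Player Games: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a bimatrix game with rational payoffs in $[-1,1]$, repeated for $T$ rounds without discounting. A leader who knows both matrices commits to an algorithm, and a follower best responds, breaking ties in the leader's favor. Collina, Arunachaleswaran and Kearns gave two efficient methods for finding a near-optimal commitment. One has error of order $1/T$, with a factor exponential in the number of actions. The other is randomized and has error of order $1/T^{1/4}$, with a factor depending on the precision of the payoffs. We derive both guarantees from one short argument. It gives a deterministic algorithm, running in time polynomial in the size of the game and $\log T$, whose commitment loses at most $4/T$ in average payoff. This also answers their question of whether the two rates can be combined. The commitment repeats one action pair, then a second, and rewards the follower in the last round.
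\end{abstract}

\section{Introduction}

In a repeated Stackelberg game, a Leader announces an algorithm that will choose its actions as play unfolds, and a Follower picks a best response to that algorithm. Since the announcement is binding, the Leader can promise rewards and threaten punishments. With a finite horizon, however, threats weaken as the end approaches, and the intended frequencies of play must be fitted to a whole number of rounds.

Collina, Arunachaleswaran and Kearns~\cite{CAK23} showed that a near-optimal commitment can nevertheless be computed efficiently. Their main theorem consists of two algorithms with incomparable guarantees, each with its own analysis. We give a simpler proof of this theorem in the same model. There are two players with $n$ actions each, and the payoffs are known multiples of $1/A$ in $[-1,1]$. There is no discounting, and the Follower best responds exactly, breaking ties in the Leader's favor. Our results in this model are as follows.

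\begin{itemize}
\item For every game and every $T\ge1$, a commitment whose average payoff is within $4/T$ of optimal can be computed deterministically in time polynomial in $n$, $\log A$ and $\log T$ (Theorem~\ref{thm:main}). This implies both parts of the main theorem of~\cite{CAK23} (Corollary~\ref{cor:cak}). It also settles the question, left open there, of obtaining the advantages of both rates at once.
\item The error is measured against an upper bound equal to the value of the linear program of~\cite{CAK23}. Relative to that upper bound, the constant $4$ cannot be lowered, even for $2\times2$ games (Appendix~\ref{app:tight}). The main proof does not use this fact.
\end{itemize}

\paragraph{Our Techniques}
We keep the strategic plan of~\cite{CAK23}. The Leader finds its favorite distribution over action pairs among those that give the Follower at least its threat value. It turns this distribution into a prescribed sequence, with the Follower's worse pairs first and a reward at the end, and it punishes any deviation for the rest of the game.

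The difficulty in~\cite{CAK23} lies in fitting the distribution to $T$ rounds. Their first algorithm reproduces it exactly, and so pays for a common denominator of its probabilities. Their second samples from it, which can leave the Follower below the threat value. That approach needs a concentration bound, a procedure that repairs the sample by swaps, and a case analysis, using the granularity $1/A$, to bound the number of swaps.

Two observations remove all of these steps. First, payoff vectors lie in a plane, so the best distribution can be taken on an edge of a polygon, where it mixes only two action pairs. There is then just one number to round. Second, rounding this number in the Follower's favor preserves the Follower's incentives, and it changes the count by less than one round. The Leader loses at most $2$ to the rounding and at most $2$ to a single round of reward.

\section{Related Work}

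The closest work is~\cite{CAK23}, whose proof is the only earlier one we know of for this theorem. Table~\ref{table:summary} compares the guarantees. The upper bound through the threat value, the ordering by Follower payoff and the final reward all come from that paper. Our three lemmas play the roles of its Lemmas 3, 4 and 5, but we prove them from scratch. Its hardness results for three players are outside our scope.

Enforcing a sequence of play by threats is the classical method behind folk theorems; see Benoit and Krishna~\cite{BK85} for finite horizons. For infinite horizons, Littman and Stone~\cite{LS05} compute Nash equilibria, and already use the fact that a point on an edge of the payoff polygon needs only two action pairs. Zuo and Tang~\cite{ZT15} compute optimal infinite-horizon commitments through a linear program, one implementation of which enumerates a convex hull.

The same planar geometry appears in work on commitment in sequential games by Letchford and Conitzer~\cite{LC10}. Aradhye, Bo\v{s}ansk\'y and Hlav\'a\v{c}ek~\cite[Lemma 3]{ABH21} reduce a mixture to two outcomes by moving to the boundary of a convex hull, as we do. The reduction to two pairs is therefore not new. Our contribution is to combine it with one-sided rounding, so that it replaces both finite-horizon constructions of~\cite{CAK23}.

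\begin{table}[ht]
\centering
\caption{Guarantees for two-player games repeated for $T$ rounds}
\label{table:summary}
\medskip
\begin{tabular}{llll}
\toprule
 & Additive error & Time polynomial in & Algorithm\\
\midrule
\cite{CAK23}, first part & $2^{\mathrm{poly}(n)}\,\mathrm{poly}(A)/T$ & $n,\ \log A,\ \log T$ & deterministic\\
\cite{CAK23}, second part & $O(\sqrt{A}/T^{1/4})$ & $n,\ \log A,\ T$ & randomized\\
Theorem~\ref{thm:main} & $4/T$ & $n,\ \log A,\ \log T$ & deterministic\\
\bottomrule
\end{tabular}
\end{table}

\section{Notation and Preliminaries}

We use the model and terminology of~\cite{CAK23}. Write $\Delta^n$ for the set of distributions on $[n]=\{1,\dots,n\}$ and $e_j$ for the $j$-th standard basis vector.

\begin{definition}[Repeated Bimatrix Game]
The input is a horizon $T\ge1$ and two $n\times n$ matrices $M_1,M_2$. Their entries lie in $[-1,1]$ and are integer multiples of $1/A$, for a positive integer $A$. In each of $T$ rounds, the Leader picks a row $i$ and the Follower simultaneously picks a column $j$. Both then observe the action pair $a=(i,j)$. The Leader earns $M_1(a)$ and the Follower earns $M_2(a)$. Each player seeks to maximize its expected average payoff per round.
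\end{definition}

\begin{definition}[Game Playing Algorithm]
A Game Playing Algorithm (GPA) chooses a player's action in each round from the history of play and private randomness. It may remember its earlier random choices, and it may draw an action from any rational distribution.
\end{definition}

Fixing the Follower's randomness turns its GPA into one of finitely many look-up tables from histories to actions. Against a given Leader GPA, the best responses are thus the mixtures of best tables. In particular a best response exists, and so does one that is best for the Leader.

\begin{definition}[Approximate Stackelberg GPA]
The \emph{value} of a Leader GPA is the Leader's expected average payoff when the Follower plays an exact best response, with ties broken in the Leader's favor. Let $P_{\max}$ be the supremum of the values of all Leader GPAs. A Leader GPA is an $\varepsilon$-approximate Stackelberg GPA if its value is at least $P_{\max}-\varepsilon$.
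\end{definition}

\begin{definition}[Threat and Reward]
The \emph{threat value} is $V=\min_{x\in\Delta^n}\max_{j} x^\intercal M_2e_j$, and the \emph{threat strategy} $x^*$ is a rational minimizer. The \emph{reward pair} $c$ is an action pair maximizing $M_2$. Note that $M_2(c)\ge V$.
\end{definition}

The only algorithmic result we cite is that a feasible, bounded linear program with rational data has a rational optimal solution, which can be computed deterministically in time polynomial in the bit length of the program~\cite{Sch86}. We use it once, to find $V$ and $x^*$ by minimizing $z$ subject to $x\in\Delta^n$ and $x^\intercal M_2e_j\le z$ for all $j$.

\section{An Algorithm for Approximate Stackelberg Equilibrium}

\begin{theorem}
\label{thm:main}
Given a bimatrix game with payoffs in $[-1,1]$ that are multiples of $1/A$, and any horizon $T\ge1$, a deterministic algorithm finds a $\frac4T$-approximate Stackelberg GPA in time polynomial in $n$, $\log A$ and $\log T$.
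\end{theorem}

The error $4/T$ is free of $n$ and $A$, and it is at most $4\sqrt A/T^{1/4}$. The same algorithm therefore meets both of the following guarantees, the second with probability one.

\begin{corollary}[Theorem 2 of \cite{CAK23}]
\label{cor:cak}
In the same setting, an approximate Stackelberg GPA can be found
\begin{itemize}
\item with error $2^{\mathrm{poly}(n)}\,\mathrm{poly}(A)/T$, in time polynomial in $n$, $\log A$ and $\log T$;
\item with error $O(\sqrt A/T^{1/4})$ with high probability, in time polynomial in $n$, $\log A$ and $T$.
\end{itemize}
\end{corollary}

To prove the theorem, we first bound $P_{\max}$ using a mixture of two action pairs. We then turn that mixture into a GPA.

\subsection{A Two-Pair Upper Bound}
\label{sec:upper}

An \emph{acceptable mixture} consists of action pairs $a,b$, possibly equal, and a weight $p\in[0,1]$ such that
\begin{equation}
\label{eq:acceptable}
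M_2(a)\le M_2(b)\qquad\text{and}\qquad pM_2(a)+(1-p)M_2(b)\ge V.
\end{equation}
For example, $(c,c,1)$ is acceptable. Let $U$ be the maximum of $pM_1(a)+(1-p)M_1(b)$ over all acceptable mixtures. For fixed $a$ and $b$, the acceptable weights form a closed interval (possibly empty), and the objective is linear in $p$. So the maximum is attained, and it can be found by checking at most $2n^4$ endpoints.

\begin{lemma}
\label{lemma:upper}
$P_{\max}\le U$.
\end{lemma}

\begin{proof}
Fix a Leader GPA and a best response to it. Let $u$ and $v$ be the expected average payoffs of the Leader and the Follower.

Consider the Follower look-up table built round by round as follows. After each history that has positive probability, it plays a best column against the conditional distribution of the Leader's next action. By the definition of $V$, this table earns at least $V$ in expectation in every round. A best response does at least as well overall, so $v\ge V$.

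The point $(u,v)$ is a weighted average of the $n^2$ points $(M_1(a),M_2(a))$, so it lies in their convex hull $K$, a polygon in the plane. Let $u'\ge u$ be the largest number with $(u',v)\in K$. Then $(u',v)$ is on the boundary of $K$, and hence on a segment joining two of the $n^2$ points. (This also holds if $K$ is itself a segment or a point.) Name the two action pairs $a,b$ so that $M_2(a)\le M_2(b)$. Since $v\ge V$, the mixture of $a$ and $b$ that yields $(u',v)$ is acceptable. Thus $u\le u'\le U$.
\end{proof}

\subsection{Construction of a Stackelberg GPA from the Two Pairs}

Take an acceptable mixture $(a,b,p)$ attaining $U$, and set $k=\lfloor p(T-1)\rfloor$. The Leader prescribes the sequence
\[
\underbrace{a,\ \dots,\ a}_{k\text{ rounds}},\quad
\underbrace{b,\ \dots,\ b}_{T-1-k\text{ rounds}},\quad c .
\]
The GPA $\pol$ plays the prescribed rows for as long as the Follower plays the prescribed columns. After a deviation, it plays an independent draw from $x^*$ in every remaining round.

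\begin{lemma}
\label{lemma:obey}
Obeying the prescription in every round is a best response to $\pol$.
\end{lemma}

\begin{proof}
It suffices to compare obedience with look-up tables. Since $\pol$ is deterministic until a deviation occurs, a table either always obeys or first deviates in a fixed round $t$. In the latter case it earns the same as obedience before round $t$. It then earns at most $M_2(c)$ in round $t$, and at most $V$ in expectation in each later round. Its expected total from round $t$ on is therefore at most
\[
M_2(c)+(T-t)V.
\]

Obedience earns $M_2(c)$ in round $T$. Among the $T-t$ rounds $t,\dots,T-1$, the number that prescribe $a$ is
\[
\max\{0,\ k-(t-1)\}\ \le\ p(T-1)-p(t-1)\ =\ p(T-t),
\]
and the others prescribe $b$. By~\eqref{eq:acceptable}, these rounds pay the Follower at least
\[
(T-t)\bigl(pM_2(a)+(1-p)M_2(b)\bigr)\ \ge\ (T-t)V.
\]
So obedience earns at least $M_2(c)+(T-t)V$ from round $t$ on.
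\end{proof}

\begin{lemma}
\label{lemma:payoff}
If the Follower obeys, the Leader's average payoff is at least $U-4/T$.
\end{lemma}

\begin{proof}
Let $\theta=p(T-1)-k\in[0,1)$. The Leader's total payoff is
\[
kM_1(a)+(T-1-k)M_1(b)+M_1(c)
\ =\ TU-\theta\bigl(M_1(a)-M_1(b)\bigr)-\bigl(U-M_1(c)\bigr).
\]
Each of the two subtracted terms is at most $2$, because $U$ and all payoffs lie in $[-1,1]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Ties are broken in the Leader's favor, so Lemmas~\ref{lemma:obey} and~\ref{lemma:payoff} show that $\pol$ has value at least $U-4/T$. By Lemma~\ref{lemma:upper}, this is at least $P_{\max}-4/T$.

The algorithm solves one linear program for $V$ and $x^*$, scans $M_2$ for $c$, and checks the endpoints of Section~\ref{sec:upper} to find $(a,b,p)$. Each endpoint is $0$, $1$ or $(M_2(b)-V)/(M_2(b)-M_2(a))$, so all of this takes time polynomial in $n$ and $\log A$. One multiplication by $T-1$ and one integer division then give $k$. The output $(a,b,c,k,T,x^*)$ specifies $\pol$, which runs with a round counter and one bit recording whether the Follower has deviated. The total time is polynomial in $n$, $\log A$ and $\log T$.
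\end{proof}

\appendix

\section{Tightness of the Approximation to the Upper Bound}
\label{app:tight}

The linear program of~\cite{CAK23} maximizes $u$ over the points $(u,v)\in K$ with $v\ge V$. Every acceptable mixture gives such a point, so the last paragraph of the proof of Lemma~\ref{lemma:upper} shows that its optimum equals $U$. Appendix D.4 of~\cite{CAK23} exhibits a gap of $1/T$ between this optimum and $P_{\max}$ by examining the last round. Examining the last two rounds of a different game shows that the gap can come arbitrarily close to $4/T$. This limits guarantees stated relative to $U$; it does not rule out closer approximations to $P_{\max}$ by other methods.

\begin{lemma}
For all integers $T\ge2$ and $A\ge1$, there is a $2\times2$ game, with payoffs in $[-1,1]$ that are multiples of $1/A$, in which $U-P_{\max}\ge 4/T-2/A$.
\end{lemma}

\begin{proof}
Let $\delta=1/A$ and take the following game, in which the Leader's payoffs are listed first:
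\[
\begin{bmatrix}
(1,-\delta) & (-1,1)\\
(-1,-1) & (-1,0)
\end{bmatrix}.
\]
Column 2 is strictly dominant for the Follower in a single round, and $V=0$. Let $a$ be the top-left pair and $b$ the top-right pair. The weight $p=1-\delta$ gives the Follower $\delta^2\ge0$, so it is acceptable and $U\ge1-2\delta$.

Fix any Leader GPA and a best response $F$. Let $F'$ copy $F$ for $T-2$ rounds and then play column 2 twice. Run both against the Leader with the same randomness, so that the Leader's action in round $T-1$ is the same in both runs.
\begin{itemize}
\item Suppose $F$ plays column 2 in round $T-1$. Then the Leader's last action is also the same in both runs. By dominance, $F'$ earns at least as much as $F$, and strictly more if $F$ ends with $a$.
\item Suppose $F$ plays column 1 in round $T-1$. In that round $F'$ earns at least $1$ more than $F$, and $1+\delta$ more if the pair under $F$ is $a$. In round $T$, $F'$ earns at least $0$, while $F$ earns at most $1$, and only $-\delta$ if the pair is $a$.
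\end{itemize}
Thus $F'$ never earns less than $F$ in total, and it earns strictly more whenever $a$ occurs under $F$ in one of the last two rounds. Since $F$ is a best response, this event has probability zero. The Leader therefore earns $-1$ in each of the last two rounds, and so $P_{\max}\le 1-4/T$.
\end{proof}

\end{document}
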